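# A short proof of the characterization and radius theorems for robust subregularity of finite linear inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camacho, Cánovas, López and Parra characterized robust metric subregularity of finite linear inequality systems in $\mathbb R^n$, and computed its modulus and its radius. We give a short, self-contained proof of these results in their original setting: the variables carry any norm, the residuals carry the supremum norm, and the perturbations preserve the slacks at a reference solution. The argument uses one saddle point, translations of the polytope of active coefficients, and one line segment. It also yields the characterization of continuous subregularity and an explicit subregularity constant for all perturbations of a given size below the radius.

**Keywords** Robust metric subregularity · Radius theorem · Linear inequality systems · Error bounds

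**Mathematics Subject Classification** 90C31 · 49J53 · 15A39 · 90C05

## 1 Introduction

This note simplifies the proof of the main results of Camacho, Cánovas, López and Parra [3]. Those results describe when the metric subregularity of a linear system is uniform with respect to its coefficients, what the best constant is, and how large a perturbation must be to destroy this uniformity. The last question follows the radius theory of Dontchev, Lewis and Rockafellar [7].

Let $T=\{1,\dots,m\}$, and consider the system $a_t'x\le b_t$, $t\in T$, where $x\in\mathbb R^n$, the prime denotes transposition, and $a_t$ is the $t$-th column of $a\in\mathbb R^{n\times m}$. We fix any norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. We use the supremum norm on $\mathbb R^m$ and put $\|a\|:=\max_t\|a_t\|_*$. The mappings
$$\mathcal G_a(x):=a'x+\mathbb R^m_+,\qquad \mathcal F_a:=\mathcal G_a^{-1}$$
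encode the system: $\mathcal F_a(b)$ is its solution set, and $\operatorname{dist}(b,\mathcal G_a(x))=\max_t[a_t'x-b_t]_+$ is its residual.

Nominal data $(\bar a,\bar b)$ and a point $\bar x\in\mathcal F_{\bar a}(\bar b)$ are fixed throughout. Each matrix $a$ is paired with the right-hand side
$$b(a):=\bar b+(a-\bar a)'\bar x .$$
The *subregularity modulus* $\mathcal S(a)$ is the infimum of the constants $\kappa\ge0$ such that
$$\operatorname{dist}\big(x,\mathcal F_a(b(a))\big)\le\kappa\,\operatorname{dist}\big(b(a),\mathcal G_a(x)\big)\tag{1}$$
for all $x$ in some neighborhood of $\bar x$. *Robust subregularity* requires one constant and one neighborhood to serve all $a$ near $\bar a$.

The central result, [3, Theorem 5], says that this happens exactly when the origin is not on the boundary of the convex hull of the active vectors $\bar a_t$. It also identifies the infimum of the admissible constants as $\limsup_{a\to\bar a}\mathcal S(a)$. This upper limit is computed in [3, Theorem 4], and the radius in [3, Theorem 6]. We prove all three statements without additional hypotheses.

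The original proof imports the modulus formula of [5], a description of end sets from [11], and the neighborhoods of [6]. It then computes limits of families of index sets and of end sets, and proves a separate perturbation lemma for the radius. We assume none of these results. We keep each boundary point of the polytope together with an outer normal, and such pairs can be passed to the limit and translated directly.

The closest other work concerns error bounds for convex functions. Building on [10], Kruger, López and Théra [9, Theorem 2.2] identify the radius of local error bounds with the distance from the origin to the boundary of the subdifferential. Wei, Théra and Yao [14, Theorem 3.2] characterize stability through directional derivatives. Applied to a maximum of affine functions, these theorems essentially give the criterion for $\mathcal S$ to be bounded near $\bar a$. They do not give the common neighborhood or the value of the upper limit. Their proofs use Ekeland's principle and estimates from [10], neither of which is needed here. Further sources of individual ideas are credited after the corresponding proofs.

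Section 2 fixes notation and removes the inactive constraints. Section 3 computes $\mathcal S$ and its lower and upper limits. Section 4 characterizes robust and continuous subregularity, and Section 5 determines the radius. Section 6 compares the argument with the original one.

## 2 Preliminaries

We write conv, int and bd for convex hull, interior and boundary, and $\operatorname{dist}_*$ for distance in the dual norm. Our conventions are $1/0=+\infty$, $1/(+\infty)=0$ and $\inf\emptyset=+\infty$. The supremum of an empty family of nonnegative numbers is $0$. Lower and upper limits as $a\to\bar a$ allow $a=\bar a$.

We use two textbook facts about nonempty compact convex sets $C,Y\subset\mathbb R^n$.

- **Supporting hyperplanes** [13, Section 11]. A point $u\in C$ lies in $\operatorname{bd}C$ if and only if $u'd=\max_{v\in C}v'd$ for some $d\ne0$.
- **Saddle points** [13, Corollary 37.6.2]. There are $u\in C$ and $y\in Y$ with $\max_{v\in C}v'y=u'y=\min_{w\in Y}u'w$.

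The slacks $s_t:=b_t(a)-a_t'\bar x=\bar b_t-\bar a_t'\bar x$ do not depend on $a$, so neither does the active set $I:=\{t\in T\mid s_t=0\}$. Taking another pair $(a,b(a))$ as nominal data changes none of $b(\cdot)$, $I$ and $\mathcal S$. Put
$$C(a):=\operatorname{conv}\{a_t,\ t\in I\},\qquad f_a(z):=\max_{t\in I}a_t'z,\qquad K(a):=\{z\mid f_a(z)\le0\},$$
with $f_a\equiv-\infty$ if $I=\emptyset$.

**Lemma 1** *For every $a$,*
$$\mathcal S(a)=\sup_{z\notin K(a)}\frac{\operatorname{dist}(z,K(a))}{f_a(z)}.\tag{2}$$
*Moreover, for each $\varepsilon>0$ there is a neighborhood $U$ of $\bar x$ on which (1) holds whenever $\|a-\bar a\|<\varepsilon$ and $\mathcal S(a)\le\kappa<+\infty$.*

*Proof* Given $\varepsilon$, choose $\rho>0$ with $2\rho(\|\bar a\|+\varepsilon)\le s_t$ for all $t\notin I$. Let $U$ be the closed ball with center $\bar x$ and radius $\rho$, and let $\|a-\bar a\|<\varepsilon$.

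At $x=\bar x+z$, constraint $t$ reads $a_t'z\le s_t$. For $t\notin I$ it holds whenever $\|z\|\le2\rho$. Hence the closed sets $\mathcal F_a(b(a))-\bar x$ and $K(a)$ agree on that ball. Both contain $0$, so their nearest points to any $z$ with $\|z\|\le\rho$ lie in that ball. On $U$, therefore, (1) is the inequality
$$\operatorname{dist}(z,K(a))\le\kappa\,[f_a(z)]_+ .$$
By positive homogeneity, this holds near $0$ if and only if it holds everywhere, that is, if and only if $\kappa$ is at least the supremum in (2). Both assertions follow. □

The same localization underlies the neighborhoods of [6, Theorem 3]. If $I=\emptyset$, Lemma 1 shows that (1) holds with $\kappa=0$, on one neighborhood for all $a$ in any given bounded set. Every statement below then follows from our conventions, so the proofs assume $I\neq\emptyset$.

Call $(u,d)$ a *supporting pair* for $a$ if
$$u\in C(a),\qquad d\neq0,\qquad u'd=f_a(d).$$
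The points $u$ occurring in such pairs make up $\operatorname{bd}C(a)$. We single out two subsets:
$$\begin{aligned}
E(a)&:=\{u\mid (u,d)\text{ is a supporting pair for } a \text{ with }u'd>0,\text{ for some }d\},\\
E^0(a)&:=\{u\mid (u,d)\text{ is a supporting pair for } a \text{ with }u'd\ge0,\text{ for some }d\}.
\end{aligned}$$
For fixed $d$, the points paired with $d$ form the polytope $\operatorname{conv}\{a_t\mid t\in I,\ a_t'd=f_a(d)\}$. So both sets are finite unions of polytopes and are closed. Also $0\notin E(a)$.

**Remark 1** These are the sets in the formulas of [3]. There, following [4, 5], $\mathcal D_a$ consists of the sets $D\subset I$ for which some $d\ne0$ satisfies $a_t'd=1$ on $D$ and $a_t'd<1$ on $I\setminus D$. The family $\mathcal D_a^0$ is defined with $0$ in place of $1$. Rescaling $d$ when $f_a(d)>0$ gives
$$E(a)=\bigcup_{D\in\mathcal D_a}\operatorname{conv}\{a_t,\ t\in D\},\qquad E^0(a)=\bigcup_{D\in\mathcal D_a\cup\mathcal D^0_a}\operatorname{conv}\{a_t,\ t\in D\};$$
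compare [2, Remark 3.2]. By [11], $E(a)$ is the end set of $C(a)$ in the sense of Hu [8], but we do not use this fact.

## 3 Semicontinuity of the subregularity modulus

### 3.1 The modulus from a saddle point

**Lemma 2** *If $u\in C(a)$ and $u'z>0$, then*
$$\mathcal S(a)\ge\frac{u'z}{\|u\|_*\,f_a(z)}.\tag{3}$$
*Moreover, $\mathcal S(a)=\operatorname{dist}_*(0,E(a))^{-1}<+\infty$ for every $a$.*

*Proof* Each $y\in K(a)$ satisfies $u'y\le0$, so $u'z\le\|u\|_*\|z-y\|$. Thus $\operatorname{dist}(z,K(a))\ge u'z/\|u\|_*$, and (2) gives (3). Applying (3) to supporting pairs $(u,z)$ yields $\mathcal S(a)\ge\operatorname{dist}_*(0,E(a))^{-1}$.

Conversely, let $z\notin K(a)$ and $0<r<\operatorname{dist}(z,K(a))$. The closed ball $Y$ with center $z$ and radius $r$ misses $K(a)$. A saddle point $(u,y)\in C(a)\times Y$ therefore satisfies
$$0<f_a(y)=u'y=u'z-r\|u\|_*\le f_a(z)-r\|u\|_* .$$
Hence $u\in E(a)$, and $r/f_a(z)<1/\|u\|_*\le\operatorname{dist}_*(0,E(a))^{-1}$. Let $r$ increase to $\operatorname{dist}(z,K(a))$ and use (2). The value is finite because $E(a)$ is closed and omits $0$. □

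This formula is due to Cánovas, López, Parra and Toledo [5, Theorem 4]. See [1] for general slope characterizations of error bounds. Using convex duality for such constants is also a well-established idea; see [12].

### 3.2 Lower and upper limits

**Theorem 1** ([3, Theorem 4]) *The following equalities hold:*

(i) $\displaystyle\liminf_{a\to\bar a}\mathcal S(a)=\mathcal S(\bar a)=\operatorname{dist}_*(0,E(\bar a))^{-1}$;

(ii) $\displaystyle\limsup_{a\to\bar a}\mathcal S(a)=\operatorname{dist}_*(0,E^0(\bar a))^{-1}$.

*Proof* (i) Let $(u,d)$ be a supporting pair for $\bar a$ with $u'd>0$. Write $u$ as a convex combination $\sum_{t\in I}\lambda_t\bar a_t$, and put $u_a:=\sum_{t\in I}\lambda_ta_t\in C(a)$. For $a$ near $\bar a$, (3) gives
$$\mathcal S(a)\ge\frac{u_a'd}{\|u_a\|_*\,f_a(d)}\longrightarrow\frac1{\|u\|_*}\qquad(a\to\bar a).$$
Take the supremum over $u\in E(\bar a)$ and apply Lemma 2. The reverse inequality comes from $a=\bar a$.

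(ii) Let $(u,d)$ be a supporting pair for $\bar a$ with $u'd\ge0$. For $\tau>0$, put $a^\tau_t:=\bar a_t+\tau d$ for all $t$. This translates $C(\bar a)$ by $\tau d$, so $(u+\tau d,d)$ is a supporting pair for $a^\tau$, and $(u+\tau d)'d>0$. By Lemma 2,
$$\mathcal S(a^\tau)\ge1/\|u+\tau d\|_* .$$
Letting $\tau\downarrow0$ and taking the supremum over $u\in E^0(\bar a)$ proves "$\ge$".

Now let $0<\kappa<\limsup_{a\to\bar a}\mathcal S(a)$. Lemma 2 provides $a^k\to\bar a$ and supporting pairs $(u^k,d^k)$ for $a^k$ with
$$\|d^k\|=1,\qquad (u^k)'d^k>0,\qquad\|u^k\|_*<1/\kappa .$$
Along a subsequence, these pairs converge to some $(u,d)$. We have $u\in C(\bar a)$, since $\operatorname{dist}_*(u^k,C(\bar a))\le\|a^k-\bar a\|$. By continuity, $\|d\|=1$ and $u'd=f_{\bar a}(d)\ge0$. Thus $u\in E^0(\bar a)$ and $\|u\|_*\le1/\kappa$, which proves "$\le$". □

Keeping the weights $\lambda_t$ fixed is an idea from the proof of [3, Theorem 3]. The translation by $\tau d$ is used for $u=0$ in the proof of [3, Theorem 5], and analogous linear perturbations appear in [9, 14]. Applying it to every supporting pair with $u'd\ge0$ is what removes the need for limits of index families.

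## 4 Characterizing robust and continuous subregularity

**Theorem 2** ([3, Theorem 5]) *The following conditions are equivalent:*

(i) $\limsup_{a\to\bar a}\mathcal S(a)<+\infty$;

(ii) $0\notin\operatorname{bd}C(\bar a)$;

(iii) *there are $\kappa\ge0$, $\varepsilon>0$ and a neighborhood $U$ of $\bar x$ such that (1) holds for all $x\in U$ and all $a$ with $\|a-\bar a\|<\varepsilon$.*

*The infimum of the constants $\kappa$ admissible in (iii) equals $\limsup_{a\to\bar a}\mathcal S(a)$.*

*Proof* Since $E^0(\bar a)$ is closed, Theorem 1(ii) shows that (i) means $0\notin E^0(\bar a)$. For $u=0$ the requirement $u'd\ge0$ is automatic. So $0\in E^0(\bar a)$ if and only if $0\in\operatorname{bd}C(\bar a)$, and (i) is equivalent to (ii).

By Lemma 1 and the definition of $\mathcal S$, a pair $(\kappa,\varepsilon)$ is admissible in (iii), for some $U$, if and only if
$$\kappa\ge\sup_{\|a-\bar a\|<\varepsilon}\mathcal S(a).\tag{4}$$
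The infimum of the right-hand side over $\varepsilon>0$ is $\limsup_{a\to\bar a}\mathcal S(a)$. This proves the remaining assertions. □

As in [3], $\mathcal G_{\bar a}$ is called *robustly subregular* at $(\bar x,\bar b)$ when these conditions hold. The infimum in Theorem 2 is the *robust subregularity modulus*, $\operatorname{rob}\mathcal G_{\bar a}(\bar x,\bar b)$. The mapping is *continuously subregular* there when $\mathcal S$ is continuous at $\bar a$.

**Corollary 1** ([3, Corollary 2]) *Continuous subregularity of $\mathcal G_{\bar a}$ at $(\bar x,\bar b)$ is equivalent to $\operatorname{rob}\mathcal G_{\bar a}(\bar x,\bar b)=\mathcal S(\bar a)$, and also to*
$$0\ne\operatorname{dist}_*(0,E(\bar a))=\operatorname{dist}_*(0,E^0(\bar a)).$$

*Proof* Combine Theorems 1 and 2 with the finiteness of $\mathcal S(\bar a)$. □

## 5 The radius

Adding the linear map $x\mapsto(a-\bar a)'x$, of norm $\|a-\bar a\|$, to $\mathcal G_{\bar a}$ produces $\mathcal G_a$. The radius defined in [3] can therefore be written as
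$$\operatorname{rad}_{\rm rob}\mathcal G_{\bar a}(\bar x,\bar b)=\inf\{\|a-\bar a\|\mid\mathcal G_a\text{ is not robustly subregular at }(\bar x,b(a))\}.$$

**Theorem 3** ([3, Theorem 6]) *The radius of robust subregularity is*
$$\operatorname{rad}_{\rm rob}\mathcal G_{\bar a}(\bar x,\bar b)=\operatorname{dist}_*(0,\operatorname{bd}C(\bar a)).$$

*Proof* By Theorem 2, applied with nominal data $(a,b(a))$, the radius is the distance from $\bar a$ to
$$\Sigma:=\{a\mid0\in\operatorname{bd}C(a)\}.$$
If $u\in\operatorname{bd}C(\bar a)$, then $(\bar a_t-u)_{t\in T}$ lies in $\Sigma$, at distance $\|u\|_*$ from $\bar a$. This proves "$\le$".

Conversely, let $a\in\Sigma$ and $\eta:=\|a-\bar a\|$. Write $0$ as a convex combination $\sum_{t\in I}\lambda_ta_t$. Then $p:=\sum_{t\in I}\lambda_t\bar a_t$ lies in $C(\bar a)$, and $\|p\|_*\le\eta$.

Take a supporting pair $(0,d)$ for $a$ with $\|d\|=1$, and choose $q$ with $q'd=\|q\|_*=\eta$. Since
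$$f_{\bar a}(d)\le f_a(d)+\eta=q'd,$$
the point $q$ is not in $\operatorname{int}C(\bar a)$. The segment $[p,q]$ thus meets $\operatorname{bd}C(\bar a)$, and all its points have dual norm at most $\eta$. This proves "$\ge$". □

The translation in the first half is the one used in [3]. The second half is a direct proof of a special case of Wills's theorem [15] on the Hausdorff distance between boundaries of convex sets.

**Corollary 2** *Let $\delta:=\operatorname{rad}_{\rm rob}\mathcal G_{\bar a}(\bar x,\bar b)$. Then $\delta\le1/\operatorname{rob}\mathcal G_{\bar a}(\bar x,\bar b)$. If $0<\varepsilon<\delta$, condition (iii) of Theorem 2 holds with this $\varepsilon$ and $\kappa=1/(\delta-\varepsilon)$. If $\varepsilon>\delta$, it holds with no $\kappa$.*

*Proof* The first assertion, which is in [3, Corollary 3], follows from $E^0(\bar a)\subset\operatorname{bd}C(\bar a)$. Lemma 2 and Theorem 3, applied at $a$, give
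$$1/\mathcal S(a)\ge\operatorname{dist}_*(0,\operatorname{bd}C(a))=\operatorname{dist}(a,\Sigma)\ge\delta-\|a-\bar a\|.$$
So (4) holds for $\kappa=1/(\delta-\varepsilon)$ when $\varepsilon<\delta$. If $\varepsilon>\delta$, the open ball in (4) contains a point of $\Sigma$, near which $\mathcal S$ is unbounded by Theorem 2. □

**Example 1** In the Euclidean plane, take $\bar x=0$ and the system
$$x_1\le0,\qquad 2x_1\le0,\qquad x_2\le0,\qquad 2x_2\le0 .$$
Here $C(\bar a)$ is a trapezoid. The set $E(\bar a)$ is its edge from $(2,0)$ to $(0,2)$. The set $E^0(\bar a)$ adds the two edges on the axes, and the boundary adds the edge from $(1,0)$ to $(0,1)$. Hence
$$\mathcal S(\bar a)=1/\sqrt2,\qquad\operatorname{rob}\mathcal G_{\bar a}(\bar x,\bar b)=1,\qquad1/\operatorname{rad}_{\rm rob}\mathcal G_{\bar a}(\bar x,\bar b)=\sqrt2 .$$

## 6 Conclusions and open questions

Each of the three quantities below is the least value of $\|u\|_*$ over a class of supporting pairs $(u,d)$ for $\bar a$:
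$$\underbrace{\frac1{\mathcal S(\bar a)}}_{u'd>0}\ \ge\ \underbrace{\frac1{\operatorname{rob}\mathcal G_{\bar a}(\bar x,\bar b)}}_{u'd\ge0}\ \ge\ \underbrace{\operatorname{rad}_{\rm rob}\mathcal G_{\bar a}(\bar x,\bar b)}_{\text{all pairs}} .$$
Example 1 shows that both inequalities can be strict at once. The table records how the steps of the original proof have been replaced.

| Step in [3] | Replacement |
|---|---|
| Neighborhoods from [6], made uniform in three cases | One ball and homogeneity (Lemma 1) |
| Modulus and end-set formulas from [5, 11] | One saddle point (Lemma 2) |
| Limits of index families and of end sets, then of their distances to $0$ | Inequality (3), a translation and a convergent subsequence (Theorem 1) |
| Separate blow-up argument when $0\in\operatorname{bd}C(\bar a)$ | The case $u=0$ of Theorem 1(ii) |
| Two-case perturbation lemma for the boundary | The segment $[p,q]$ (Theorem 3) |

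The argument bypasses the auxiliary theorem on limits of end sets, [3, Theorem 3], and we have not restated it. A formula for the radius of continuous subregularity, left open in [3], is not addressed here.

## References

1. Azé, D., Corvellec, J.-N.: Characterizations of error bounds for lower semicontinuous functions on metric spaces. ESAIM Control Optim. Calc. Var. **10**, 409–425 (2004)
2. Camacho, J.: Calmness modulus of parameterized convex constraint systems: exact closed-form formulas via second-order admissibility. arXiv:2611.06224 (2026)
3. Camacho, J., Cánovas, M.J., López, M.A., Parra, J.: Robust and continuous metric subregularity for linear inequality systems. Comput. Optim. Appl. **86**, 967–988 (2023)
4. Cánovas, M.J., Henrion, R., López, M.A., Parra, J.: Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming. J. Optim. Theory Appl. **169**, 925–952 (2016)
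5. Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J.: Calmness of the feasible set mapping for linear inequality systems. Set-Valued Var. Anal. **22**, 375–389 (2014)
6. Cánovas, M.J., Parra, J., Rückmann, J.-J., Toledo, F.J.: Point-based neighborhoods for sharp calmness constants in linear programming. Set-Valued Var. Anal. **25**, 757–772 (2017)
7. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Am. Math. Soc. **355**, 493–517 (2003)
8. Hu, H.: Characterizations of the strong basic constraint qualifications. Math. Oper. Res. **30**, 956–965 (2005)
9. Kruger, A.Y., López, M.A., Théra, M.A.: Perturbation of error bounds. Math. Program. **168**, 533–554 (2018). Numbering as in arXiv:1512.04742
10. Kruger, A.Y., Ngai, H.V., Théra, M.: Stability of error bounds for convex constraint systems in Banach spaces. SIAM J. Optim. **20**, 3280–3296 (2010)
11. Li, M.H., Meng, K.W., Yang, X.Q.: On error bound moduli for locally Lipschitz and regular functions. Math. Program. **171**, 463–487 (2018)
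12. Peña, J., Vera, J.C., Zuluaga, L.F.: New characterizations of Hoffman constants for systems of linear constraints. Math. Program. **187**, 79–109 (2021)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Wei, Z., Théra, M., Yao, J.-C.: Perturbation analysis of error bounds for convex functions on Banach spaces. arXiv:2410.03687 (2024)
15. Wills, M.D.: Hausdorff distance and convex sets. J. Convex Anal. **14**, 109–117 (2007)
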